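# Closures and Vertex Covers: Near-Optimal Parallel Joins under Functional Dependencies on Large Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Keys and other functional dependencies can make a join much cheaper, but their exact effect is hard to determine: even the largest possible output size depends on non-Shannon information inequalities. We show that in the massively parallel computation model the question has a simple answer once the input is large. For every natural join query and every set of functional dependencies on its relations, we define a computable number $\kappa$, a maximum of fractional vertex cover numbers over the closed sets of variables. With $p$ machines and relations of size at most $n$, where $n\ge p^2$, a randomized constant-round algorithm has load $n/p^{1/\kappa}$, up to a factor polylogarithmic in $p$. For $n\ge p^c$, where $c$ depends on the query, every constant-round tuple-based algorithm needs load $\Omega(n/p^{1/\kappa})$, and algorithms with arbitrary messages need that many bits. The lower bound comes from new instances that satisfy the dependencies exactly, yet are as hard to partition as if their variables were independent.

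## 1 Introduction

In the massively parallel computation (MPC) model, $p$ machines evaluate a query in a few rounds of communication [6]. The cost is the *load*, the largest amount of data that one machine receives in one round. For a join over relations of size $n$, the goal is to find the best exponent $w$ in a load bound of the form $n/p^{1/w}$.

Without constraints on the data, the exponent is the fractional edge cover number for binary relations [18] and for acyclic queries [15], but it can be larger [15]. Frisk, Fan and Koutris [11] recently gave an algorithm for all joins, $\kappa$-Join, whose exponent is the *reduced quasi vertex-cover* $\kappa(\mathcal H)$ of the query hypergraph. They conjectured a matching lower bound.

Most database schemas have keys, and the unconstrained worst case may violate them. In the sequential setting, worst-case optimality under functional dependencies (FDs) has proved difficult. Keys with one attribute are well understood [14]. For general FDs, the largest output size is given by an optimization over entropic functions [12]. Its computable relaxation can be matched by an algorithm [1], but that relaxation is not tight [2]. Parallel lower bounds usually start from an instance with a largest possible output, so one might expect the parallel problem to be at least as difficult.

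**Our Contributions.** We determine the load exponent of every natural join under every set $\Sigma$ of FDs on its relations, when $n$ is at least a sufficiently large polynomial in $p$. The dependencies may be composite and cyclic. The exponent is

$$\kappa(\mathcal H,\Sigma)=\max_{Z=Z^+\neq V}\ \tau^*\Big(\mathsf{red}\{(e\cup Z)^+\setminus Z : e\in E\}\Big).$$

Here $\mathcal H=(V,E)$, the superscript $+$ denotes closure under $\Sigma$, $\mathsf{red}$ keeps the maximal sets, and $\tau^*$ is the fractional vertex cover number. Writing $\kappa$ for this number, we prove the following.

- For $n\ge p^2$, a randomized constant-round algorithm has load $\tilde O(n/p^{1/\kappa})$, where $\tilde O$ hides a factor polylogarithmic in $p$ (Theorem 4.2).
- For $n\ge p^c$, with $c$ depending on $\mathcal H$ and $\Sigma$, some machine must see $\Omega(n/p^{1/\kappa})$ tuples in any tuple-based algorithm, and $\Omega(n/p^{1/\kappa})$ bits in any bounded-error algorithm (Theorem 5.1). These bounds concern the total over all rounds.

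The constant $c$ in our proof is large. Section 5.5 shows that it cannot be made independent of the query.

**Technical Overview.** The algorithm alternates between two steps. The first extends each relation to its closure by key lookups. The second partitions the data according to a vertex cover, until either the pieces are small or some variable is constant in each piece. A constant variable can activate a composite key, so the closures are then computed again.

Most of the work is in the lower bound. We need relations of equal size that satisfy the FDs, such that an $\alpha$ fraction of each relation yields only about an $\alpha^{\kappa}$ fraction of the answers. The last property is typical of independent variables, whereas FDs force strong dependence.

Sizes and FDs are easy to arrange in isolation: for each edge, give one common random value to all variables outside it. That instance is easy, because machines can hash on the common values. We therefore replace each common value by a chain of nested subspaces, one per variable. The members of a chain nearly determine one another, yet bounded functions of them are nearly uncorrelated. This gives hardness, but the FDs now hold only approximately. We make them exact by randomly sampling the tuples over every intersection of edges. Our key lemma shows that hardness survives this nested sampling.

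**Comparison to State of the Art.** The closest work is [11]. From it we take the maximum over reduced residual hypergraphs, and the idea of following one vertex cover until a variable becomes heavy. For $\Sigma=\emptyset$ our measure is theirs, and Theorem 5.1 gives their conjectured bound when $n\ge p^c$.

With FDs, neither of the natural adaptations of earlier work is tight. Closing each relation once and applying the bound of [11] can give exponent $k$ when the truth is $2$ (Example 1). The counting argument based on output size [19] can give exponent at most $2$ when the truth is at least $k/2$ (Example 2). We are not aware of an earlier tight multi-round bound under general FDs.

**Other Related Work.** Extending relations to their closures is the expansion procedure of Abo Khamis, Ngo and Suciu [1]. Joglekar and Ré [17] use degree information in distributed joins. Mengel and Romashchenko [20] give a recent account of size bounds under constraints.

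The instance with common random values is a case of the coloring construction of Gottlob, Lee, Valiant and Valiant [14]. Random sparse relations appear in the lower bound of Hu and Tao [15] and in the candidate instances of [11]. Chains of subspaces are standard high-dimensional expanders, which are known to imitate product spaces (see [9]). Our key lemma is a transference statement in the spirit of [5, 8], and one of its steps follows the support-function proof of the law of large numbers for random sets [4]. Passing from tuples to bits through a random subinstance follows [19].

**Paper Organization.** Section 2 fixes the model and Section 3 introduces the measure. Sections 4 and 5 prove the upper and lower bounds. Two short proofs are deferred to the appendix.

## 2 Preliminaries

A natural join query is given by a hypergraph $\mathcal H=(V,E)$ whose edges are nonempty and cover $V$. An *instance of size at most $n$* has, for each $e\in E$, a relation $R_e$ with schema $e$ and at most $n$ tuples. The output consists of the tuples $t$ over $V$ with $t_e\in R_e$ for all $e$, where $t_U$ denotes the projection of $t$ on $U$. The query is fixed, and hidden constants may depend on it. We assume $p\ge2$.

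**Hypergraphs and Measures.** The operation $\mathsf{red}$ keeps one copy of each inclusion-maximal edge. A hypergraph is *reduced* if this changes nothing. A *fractional vertex cover* is a vector $v\ge0$ with $v(e):=\sum_{x\in e}v_x\ge1$ for all edges $e$. A *fractional edge packing* is a vector $u\ge0$ with $\sum_{e\ni x}u_e\le1$ for all vertices $x$. The least weight of a cover equals the greatest weight of a packing, and is denoted $\tau^*$. The measure of [11] is
$$\kappa(\mathcal H)=\max_{\emptyset\ne S\subseteq V}\tau^*(\mathsf{red}\{e\cap S:e\in E\}).$$

**Functional Dependencies.** Each FD $X\to y$ in $\Sigma$ is attached to a relation whose schema contains $X\cup\{y\}$, and $X\ne\emptyset$. It requires that tuples of that relation which agree on $X$ also agree on $y$. A set $U\subseteq V$ is *closed* if $X\subseteq U$ implies $y\in U$ for every such FD. The least closed superset of $U$ is $U^+$.

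**The MPC Model.** The input starts evenly spread over $p$ machines, which share random bits. We count a machine's initial share as data received in round zero. Every output tuple, and no other tuple, must be reported by some machine.

In a *tuple-based* algorithm, a machine may report $t$ only after it has seen every input tuple $t_e$. In an *unrestricted* algorithm, messages are arbitrary. The *view* of a machine is then the bit string recording everything it has received. We assume only that its output is determined by its identity, its view and the random bits.

Sorting $N$ items on $P$ machines takes $O(1)$ rounds and load $O(N/P)$ when $N\ge P^2$. The same holds for counting by key, key lookups and semijoins [13, 16]. By padding, the load is $O(N/P+P)$ for all $N$.

**The HyperCube Algorithm.** HyperCube [3, 6] hashes each variable independently into a number of buckets. A *cell* is a choice of one bucket per variable, and it receives the tuples whose hash values match. For a tuple $b$ over some of the variables of a relation $T$, let $\deg_T(b)$ be the number of tuples of $T$ that extend $b$. We use the following form of the standard load bound.

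**Lemma 2.1.** *Let $T$ have schema $Y$, let $\mu\ge1$ and $v\ge0$, and suppose that $\deg_T(b)\le N/\mu^{v(U)}$ for every $U\subseteq Y$ and every tuple $b$ over $U$. Hash each $x\in Y$ into $\lceil\mu^{v_x}\rceil$ buckets. For every integer $j\ge1$, a fixed cell receives more than $2j^{|Y|}N/\mu^{v(Y)}$ tuples with probability at most $2^{-j}$.*

## 3 A Hypergraph Measure for Dependencies

If the variables of a set $Z$ are constant, a tuple over $e$ determines all of $(e\cup Z)^+$. This suggests the following definition.

**Definition 3.1.** For a closed set $Z\ne V$, the *residual hypergraph* $\mathcal H_Z$ has vertex set $V\setminus Z$ and edge set $\mathsf{red}\{(e\cup Z)^+\setminus Z:e\in E\}$. We define
$$\kappa(\mathcal H,\Sigma)=\max_{Z=Z^+\ne V}\tau^*(\mathcal H_Z).$$

The measure is rational and can be computed by solving at most $2^{|V|}$ linear programs. From now on, $\kappa$ without arguments means $\kappa(\mathcal H,\Sigma)$.

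**Example 1.** Join a fact table $S(x_1,\dots,x_k)$, $k\ge3$, with versioned dimension tables $R_i(z,x_i,y_i)$, where $\{z,x_i\}$ is a key of $R_i$. Every schema is already closed, and the set $\{y_1,\dots,y_k\}$ shows that $\kappa(\mathcal H)\ge k$.

If $z\in Z$, then $Z$ and the schema of $S$ determine every variable, so $\tau^*(\mathcal H_Z)=1$. Otherwise, $z$ covers every edge that comes from some $R_i$, and one more vertex covers the edge that comes from $S$. Finally, $Z=\{x_1\}$ gives the disjoint edges $\{z,y_1\}$ and $\{x_2,\dots,x_k\}$. Hence $\kappa=2$.

**Example 2.** Join a table of words $S(z_1,\dots,z_k)$, $k\ge2$, with transition tables $R_i(x_{i-1},z_i,x_i)$, where $\{x_{i-1},z_i\}$ is a key. A tuple of $S$ and a tuple of $R_1$ determine an answer, so there are at most $n^2$ answers. However, the schemas are closed and incomparable, and those of $R_1,R_3,\dots$ are disjoint. Hence $\kappa\ge k/2$.

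**Example 3.** Take one variable for each point of the Fano plane and one ternary relation for each line. Let any two attributes of a relation be a key. A line and a point outside it determine all variables, so only $Z=\emptyset$ gives more than one residual edge. Hence $\kappa=7/3$.

**Lemma 3.2.** *For all $\mathcal H$ and $\Sigma$:*

1. $\kappa(\mathcal H,\emptyset)=\kappa(\mathcal H)$;
2. $1\le\kappa(\mathcal H,\Sigma)\le\kappa(\mathcal H)$;
3. $\kappa(\mathcal H,\Sigma)=1$ *if and only if $e^+=V$ for some $e\in E$.*

Together with our two theorems, item 3 identifies the joins that admit load $\tilde O(n/p)$ in constantly many rounds on all large inputs. They are the joins in which one relation determines every variable.

## 4 Upper Bound

The algorithm is recursive. A *task* consists of a tuple $a$ over a set $Y\subseteq V$, a collection $\mathcal T$ of relations with at most $N$ tuples each, and a group of $P$ machines. Its *answers* are the tuples in the join of $\mathcal T$ that extend $a$. Every task satisfies two invariants.

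- **(I1)** Every FD of $\Sigma$ holds in some relation of $\mathcal T$ that contains its variables.
- **(I2)** Every $e\in E$ is contained in a schema of $\mathcal T$. Every schema of $\mathcal T$ is contained in $(e\cup Y)^+$ for some $e\in E$.

The first task has the input relations, $Y=\emptyset$, $N=n$ and $P=p$.

### 4.1 A Closure Step

To extend a tuple along an FD $X\to y$, we look up its $X$-values in the relation given by (I1). We append the unique matching value of $y$, or discard the tuple if there is no match. The closure step does the following.

1. Extend $a$ to $Z=Y^+$. If $a$ is discarded, the task has no answers and stops.
2. For each $T\in\mathcal T$, take the tuples consistent with $a$, append $a$ to them, and extend them to the closure of their schema.
3. Keep one extended relation for each maximal schema. Semijoin it with every relation of $\mathcal T$ whose schema it contains.

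**Lemma 4.1.** *The kept relations have at most $N$ tuples each and satisfy (I1). Their join is the set of answers of the task. Their schemas are the maximal sets among $(e\cup Z)^+$, $e\in E$.*

*Proof.* A lookup produces at most one tuple from each tuple, so sizes do not grow. The projections of an answer survive every lookup and semijoin. Conversely, each $T\in\mathcal T$ is semijoined with some kept relation, whose projection is then a subset of $T$. So every tuple in the new join is an answer, and (I1) is preserved. By (I2), each extended schema lies in some $(e\cup Z)^+$, and each $(e\cup Z)^+$ lies in some extended schema. The two families therefore have the same maximal sets. ∎

If a kept relation has schema $V$, the task reports that relation and stops. Otherwise, we have one relation $T_g$ for each edge $g$ of $\mathcal H_Z$. Its schema is $g\cup Z$, and it is constant on $Z$.

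### 4.2 A Partitioning Step

Let $v$ be a minimum fractional vertex cover of $\mathcal H_Z$, so its weight is at most $\kappa$. Let $\lambda$ be the largest power of two with $\lambda\le P^{1/\kappa}$.

For $t\in T_g$ and nonempty $U\subseteq g$, the *scale* of $t$ at $(g,U)$ is the largest power of two $\mu\in[1,\lambda]$ such that
$$\deg_{T_g}(t_U)\le N/\mu^{v(U)}.$$
A *class* prescribes a scale for every pair $(g,U)$, and restricts each $T_g$ to the tuples with those scales. There are $\tilde O(1)$ classes, and each answer belongs to exactly one.

Fix a class and let $\mu$ be its smallest scale. Hash each $x\notin Z$ into $\lceil\mu^{v_x}\rceil$ buckets, which gives $O(\mu^\kappa)$ cells. The restricted relations satisfy the hypothesis of Lemma 2.1, and $v(g)\ge1$. Take $j$ to be a large constant multiple of $\log p$, and put $\Gamma=2j^{|V|}$. Then each restricted relation has at most $\Gamma N/\mu$ tuples in a given cell, except with probability $2^{-j}$. There are two cases.

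**Case $\mu=\lambda$.** Each cell is sent to one machine, which joins it locally. The cells are spread evenly over the group.

**Case $\mu<\lambda$.** Choose a pair $(g,U)$ with scale $\mu$. Call the $U$-values that occur in the restricted $T_g$ *heavy*. Each has degree greater than $N/(2\mu)^{v(U)}$ in the unrestricted $T_g$, so there are at most $(2\mu)^{v(U)}$ of them.

Create a child task for every heavy value $b$ and every choice of buckets for the variables outside $Z\cup U$. These buckets and the hash values of $b$ specify a cell. The child receives the relations of that cell, the tuple $(a,b)$, the size bound $\Gamma N/\mu$, and $\lfloor P/\mu^\kappa\rfloor\ge1$ machines. The number of children of the class is at most
$$(2\mu)^{v(U)}\prod_{x\notin Z\cup U}\lceil\mu^{v_x}\rceil=O(\mu^\kappa).\tag{1}$$

### 4.3 Correctness and Load Analysis

**Theorem 4.2.** *Let $n\ge p^2$. On every instance of size at most $n$ that satisfies $\Sigma$, with probability at least $1-p^{-2}$, the algorithm reports each output tuple exactly once, in $O(1)$ rounds and with load $\tilde O(n/p^{1/\kappa})$.*

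*Proof.* By Lemma 4.1, children satisfy (I1) and (I2). The answers of a task are partitioned among its locally joined cells and its children. Each child has more constant variables than its parent, so the recursion has depth at most $|V|$.

By (1), the children of a task need $\tilde O(P)$ machines in total. We can therefore place them so that every machine takes part in $\tilde O(1)$ tasks. There are $\tilde O(p)$ cells in the whole execution, so for a suitable $j$ all the size bounds hold with probability at least $1-p^{-2}$.

For a child,
$$\frac{\Gamma N/\mu}{\lfloor P/\mu^\kappa\rfloor^{1/\kappa}}\le 2\Gamma\,\frac{N}{P^{1/\kappa}}.$$
Hence every task has $N/P^{1/\kappa}=\tilde O(n/p^{1/\kappa})$.

Within a task, the closure step and the degree computations have load $O(N/P+P)$. Broadcasting the heavy values has load $\tilde O(P)$. The locally joined cells cost $\tilde O(N/\lambda)=\tilde O(N/P^{1/\kappa})$. To deliver the relations of a task, every sender deals its tuples to the machines of that task in turn, which has load $O(N/P+p)$. Since $p\le n/p$, all these loads are $\tilde O(n/p^{1/\kappa})$. ∎

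**Discussion.** An intermediate tuple can carry the constantly many input tuples that witness it, so the algorithm is tuple-based. It also need not be told $\Sigma$. There are constantly many candidate FDs, and each can be tested by sorting.

## 5 A Tight Lower Bound

**Theorem 5.1.** *For all $\mathcal H$ and $\Sigma$ there is a constant $c$ such that the following holds whenever $n\ge p^c$.*

1. *There is an instance of size at most $n$ that satisfies $\Sigma$ and on which, in every correct run of a tuple-based algorithm, some machine sees $\Omega(n/p^{1/\kappa})$ input tuples.*
2. *Suppose that on every instance of size at most $n$ satisfying $\Sigma$, with probability at least $2/3$, an unrestricted algorithm is correct and all views have at most $\ell$ bits. Then $\ell=\Omega(n/p^{1/\kappa})$.*

The values in our instances can be written with $O(\log n)$ bits. So the second bound, measured in tuples, is within a factor $O(\log n)$ of the first.

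The theorem follows from a statement about a single reduced hypergraph $G$. Until Section 5.4, $V=\{1,\dots,k\}$ and $E$ denote the vertices and edges of $G$, and we put $m=|E|$ and $\tau=\tau^*(G)$. For a nonempty set $U$ contained in an edge, let $\overline U$ be the intersection of all edges that contain $U$. A *box* is a family $A=(A_e)_{e\in E}$, where $A_e$ is a set of tuples over $e$. A tuple $t$ *lies in* the box if $t_e\in A_e$ for all $e$.

**Proposition 5.2.** *For every reduced $G$ there are $C,\gamma>0$ such that, for all sufficiently large $n$, there is a nonempty set $\Omega$ of tuples over $V$ with the following properties.*

- **(a)** $|\pi_e\Omega|\le n$ *for every edge $e$.*
- **(b)** *For every nonempty $U$ contained in an edge, tuples of $\Omega$ that agree on $U$ also agree on $\overline U$.*
- **(c)** *If $|A_e|\le\ell$ for all $e$, then the fraction of $\Omega$ that lies in $A$ is at most $C(\ell/n)^\tau+n^{-\gamma}$.*

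Property (b) imposes, all at once, every FD inside an edge under which the edges of $G$ remain closed.

### 5.1 Flags

Fix an integer $d>k$, to be chosen later. Let $q$ be a prime power and put $M=q^d$. In Sections 5.1–5.3, asymptotic notation refers to $q\to\infty$.

For an integer $0\le a\le d$, an *$a$-flag* is a chain $F_1\subset\dots\subset F_k$ of subspaces of $\mathbb F_q^{a+k+d}$ with $\dim F_i=a+i$. The number of $j$-dimensional subspaces of $\mathbb F_q^r$ is between $q^{j(r-j)}$ and $4q^{j(r-j)}$. So each member $F_i$ has at least $M^a$ possible values. There are at most $4M^{a+k}$ choices for $F_k$, and then at most $M^2$ for each smaller member in turn. Hence there are at most $M^{a+3k}$ flags.

Let $E_0=E\cup\{\emptyset\}$ and fix a vector $\mathbf a=(a_g)_{g\in E_0}$. For each $g\in E_0$, draw an independent uniform $a_g$-flag $F^g$. Define a random tuple $t$ by
$$t_x=(F^g_x)_{g\in E_0,\ x\notin g}\qquad(x\in V).$$
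Let $J=J(\mathbf a)$ be its support, and write $\mathbb E$ for expectation over the flags. The product of the general linear groups acts transitively on $J$, variable by variable. Hence $t_U$ is uniform on $\pi_UJ$ for every $U$.

The projection $t_U$ contains a member of $F^g$ exactly when $U\not\subseteq g$. Put
$$N_U=|\pi_UJ|,\qquad a(U)=\sum_{g\in E_0:\ U\not\subseteq g}a_g,\qquad D=M^{3k(m+1)}.$$
The counts above give
$$M^{a(U)}\le N_U\le D\,M^{a(U)}.\tag{2}$$

The *maximal correlation* of random variables $X,Y$ is the least $\rho$ such that $\|\mathbb E[f(Y)\mid X]-\mathbb Ef(Y)\|_2\le\rho\|f(Y)\|_2$ for all $f$. It is symmetric, and it does not increase along a Markov chain. For independent pairs $(X_i,Y_i)$, the maximal correlation of $(X_i)_i$ and $(Y_i)_i$ is the largest of the individual ones [21].

**Lemma 5.3.** *Let $1\le j\le r-2$. A uniformly random nested pair of subspaces of $\mathbb F_q^r$, of dimensions $j$ and $j+1$, has maximal correlation at most $q^{-1/2}$.*

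*Proof.* Write $[i]=(q^i-1)/(q-1)$. The Grassmann graph on the $j$-dimensional subspaces has second largest eigenvalue $q^2[j-1][r-j-1]-1$ [7, Theorem 9.3.3]. If $\mathsf A$ is its adjacency matrix, the walk that goes up one dimension and back down has matrix $(\mathsf A+[r-j]I)/([r-j][j+1])$. The squared maximal correlation is the second eigenvalue of this walk, which is
$$\frac{q\,[j]\,[r-j-1]}{[j+1]\,[r-j]}\le\frac1q.\qquad\blacksquare$$

Fix a maximum fractional edge packing $u$ of $G$, and let $\beta\le1/2$ be half of its smallest positive weight. The next lemma is an approximate form of Finner's inequality for product spaces [10], and its proof follows the usual induction.

**Lemma 5.4.** *For every $\mathbf a$ and every box $A$,*
$$\Pr[t\text{ lies in }A]\le\Big(\max_e\Pr[t_e\in A_e]\Big)^\tau+km\,q^{-\beta}.$$

*Proof.* We first show that, given $t_{<i}$, the maximal correlation of $t_i$ and $t_{>i}$ is at most $q^{-1/2}$. We may assume $i<k$. The flags remain independent under this conditioning, so it suffices to consider one flag $F$. Let $B$ be its largest revealed member, or the zero space if none is revealed. Then $(F_i/B,F_{i+1}/B)$ is a uniform nested pair, and the later members depend on $F_i$ only through $F_{i+1}$. Lemma 5.3 proves the claim.

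Let $f_{e,i}=\Pr[t_e\in A_e\mid t_{\le i}]$ and $P_i=\mathbb E\prod_e f_{e,i}^{u_e}$, where the product is over the edges of positive weight. If $i\notin e$, the claim gives $\|f_{e,i}-f_{e,i-1}\|_2\le q^{-1/2}$. Also $|x^{u_e}-y^{u_e}|\le|x-y|^{u_e}$ for $x,y\in[0,1]$. So replacing $f_{e,i}$ by $f_{e,i-1}$ for all $e\not\ni i$ changes $P_i$ by at most $mq^{-\beta}$.

Now condition on $t_{<i}$ and apply Hölder's inequality to the remaining factors, using $\sum_{e\ni i}u_e\le1$. This gives $P_i\le P_{i-1}+mq^{-\beta}$. Finally, $P_k\ge\Pr[t\text{ lies in }A]$ and $P_0=\prod_e\Pr[t_e\in A_e]^{u_e}$. ∎

### 5.2 The Key Lemma

Let $\mathcal W$ be the family of nonempty intersections of one or more edges, and let $s=|\mathcal W|$. Fix an integer $b\ge1$, put $K=M^b$, and take rates $\theta_W\in(0,1]$ with $\prod_{W\in\mathcal W}\theta_W\ge1/K$.

A *sample* keeps each tuple of $\pi_WJ$ with probability $\theta_W$, independently for all tuples and all $W\in\mathcal W$. We write $\mathbf E$ for expectation over the sample. Let $\nu_W(t)$ be $1/\theta_W$ if $t_W$ is kept, and $0$ otherwise. For $\mathcal V\subseteq\mathcal W$, put $\nu_{\mathcal V}=\prod_{W\in\mathcal V}\nu_W$.

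We will use one second-moment estimate repeatedly. For fixed $t,t'\in J$, the value $\mathbf E[\nu_{\mathcal V}(t)\nu_{\mathcal V}(t')]$ is $1$ if $t_W\ne t'_W$ for all $W\in\mathcal V$, and is at most $K$ otherwise. Suppose that $t,t'$ are random tuples whose flags with index $g$ are independent and uniform, and that no $W\in\mathcal V$ is contained in $g$. Then each event $t_W=t'_W$ has probability at most $M^{-a_g}$, so
$$\mathbf E\,\mathbb E[\nu_{\mathcal V}(t)\nu_{\mathcal V}(t')]\le1+sKM^{-a_g}.\tag{3}$$

The *profile* of a box $A$ under a weight function $\nu:J\to[0,K]$ is the vector $y\in\mathbb R^{m+1}$ with
$$y_0=\mathbb E\Big[\nu(t)\prod_e1_{A_e}(t_e)\Big],\qquad y_e=\mathbb E\big[\nu(t)1_{A_e}(t_e)\big].$$
Let $\psi(y)=\min(1,\max_{e\in E}y_e)^\tau$, which is $\tau$-Lipschitz in the maximum norm. Define the *excess* of $\nu$ as
$$\Delta(\nu)=\max_A\,\big(y_0-\psi(y)\big)\in[0,K].$$
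Lemma 5.4 says that $\Delta(1)=O(q^{-\beta})$. We show that this remains true after sampling, even though the box is chosen with knowledge of the sample.

**Lemma 5.5.** *Define $c_0=0$ and $c_j=m\,c_{j-1}+3k(m+1)+2b+3$. If $\mathcal V\subseteq\mathcal W$ has $j$ members and $c_j\le a_g\le d$ for all $g\in E_0$, then $\mathbf E\,\Delta(\nu_{\mathcal V})=O(q^{-\beta})$, uniformly in the rates.*

**Intuition.** We remove the sampling of one set $W$ at a time. A direct union bound fails, because describing a box takes far more bits than there are tuples over $W$. We first shrink the flags that $W$ does not see. After that, the edges that do not contain $W$ have few enough tuples for a union bound. The edges that contain $W$ need no union bound, because their part of the box can be chosen separately for each tuple over $W$.

*Proof.* We use induction on $j$. The case $j=0$ is Lemma 5.4. For $j\ge1$, pick $W\in\mathcal V$ and write $\nu=\nu_{\mathcal V}$ and $\nu'=\nu_{\mathcal V\setminus\{W\}}$. Call an edge *inner* if it contains $W$, and *outer* otherwise. Let $\mathbf a'$ be obtained from $\mathbf a$ by lowering $a_h$ to $c_{j-1}$ for every inner edge $h$.

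**Step 1: shrinking.** We claim that the expected excess of $\nu$ on $J(\mathbf a)$ is at most its expected excess on $J(\mathbf a')$, plus $O(q^{-1/2})$. It suffices to lower one coordinate $a_h$ at a time.

Draw a uniform subspace $B\subseteq F^h_1$ of dimension $a_h-c_{j-1}$. Given $B$, the chain $F^h/B$ is a uniform $c_{j-1}$-flag. So the conditional space is a copy, variable by variable, of the space with the lowered coordinate. The sample restricted to this copy has the distribution of a sample of that space. Let $\Delta_B$ be its excess there.

Fix the sample and a box. Let $y$ be the profile of the box, and let $y(B)$ be its profile given $B$. Put
$$\phi_e=\mathbb E[\nu1_{A_e}\mid F^h],\qquad\phi=\mathbb E[\nu\mid F^h].$$
Then $0\le\phi_e\le\phi$ and $y_e(B)=\mathbb E[\phi_e\mid B]$. We can draw $B$ inside a uniformly random hyperplane of $F_1^h$. By Lemma 5.3, the maximal correlation of $B$ and $F^h$ is therefore at most $q^{-1/2}$, and
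$$\mathbb E_B|y_e(B)-y_e|\le q^{-1/2}\|\phi\|_2.$$
It follows that
$$y_0=\mathbb E_B\,y_0(B)\le\mathbb E_B\big[\psi(y(B))+\Delta_B\big]\le\psi(y)+\tau m\,q^{-1/2}\|\phi\|_2+\mathbb E_B\Delta_B.$$

The last two terms do not depend on the box, so their sum bounds $\Delta(\nu)$. Moreover, $\|\phi\|_2^2=\mathbb E[\nu(t)\nu(t')]$, where $t$ and $t'$ share $F^h$ and have otherwise independent flags. Applying (3) with $g=\emptyset$ gives $\mathbf E\|\phi\|_2^2=O(1)$. Taking expectations over the sample proves the claim.

**Step 2: removing $W$.** We now work in $J(\mathbf a')$ and put $N=N_W$. For an outer edge $g$, the term $a_g$ occurs in $a'(W)$ but not in $a'(g)$. The terms missing from $a'(W)$ are those of the inner edges. Thus $a'(g)\le a'(W)-c_j+m\,c_{j-1}$. By (2) and the definition of $c_j$,
$$N_g\le\frac{N}{K^2M^3}\quad\text{for outer }g,\qquad N\ge M^{a_\emptyset}\ge K^2M^3.\tag{4}$$

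Fix $\nu'$, so that only $\nu_W$ is random. For the moment, also fix the sets $A_g\subseteq\pi_gJ$ of the outer edges. For $w\in\pi_WJ$, let $\sigma_w$ be the profile of the box under $\nu'$, conditioned on $t_W=w$. It lies in $[0,K\theta_W]^{m+1}$, and it depends on the inner sets only through their tuples that extend $w$. Let $S_w$ be the finite set of values that $\sigma_w$ can take.

Different $w$ involve disjoint tuples of the inner edges, so every choice of vectors $\sigma_w\in S_w$ is realized by some box. The profiles of that box under $\nu$ and $\nu'$ are, respectively,
$$\frac1N\sum_w\nu_W(w)\,\sigma_w\qquad\text{and}\qquad\frac1N\sum_w\sigma_w.$$

For $z\in[-1,1]^{m+1}$, let $H_w(z)=\max_{\sigma\in S_w}\langle z,\sigma\rangle$. The random variables $\nu_W(w)H_w(z)$ are independent, have means $H_w(z)$, and have absolute value at most $(m+1)K$. By Hoeffding's inequality,
$$\frac1N\sum_w\nu_W(w)H_w(z)\le\frac1N\sum_wH_w(z)+\frac1M\tag{5}$$
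fails with probability $e^{-\Omega(X)}$, where $X=N/(KM)^2\ge M$.

By (4), there are at most $2^{mX/M}$ choices of the outer sets. Take a union bound over these choices and over a grid of $O(KM)^{m+1}$ vectors $z$ with spacing $1/(KM)$. Both sides of (5) are $O(K)$-Lipschitz in $z$. So with probability $1-e^{-\Omega(M)}$, inequality (5) holds for all outer sets and all $z$, with $O(1/M)$ in place of $1/M$.

Assume this event, and let $y$ be the profile of any box under $\nu$. For every $z\in[-1,1]^{m+1}$,
$$\langle z,y\rangle\le\frac1N\sum_wH_w(z)+O(1/M).$$
The average on the right is the support function of the convex set $\frac1N\sum_w\operatorname{conv}S_w$. By the separation theorem, $y$ is within $\ell_1$-distance $O(1/M)$ of a point $y^*$ of that set.

Write $y^*$ as the mean of $\frac1N\sum_w\sigma_w$ for independent random vectors $\sigma_w\in S_w$. Each coordinate of this sum has variance at most $K^2/N\le M^{-3}$, so some outcome is within $O(1/M)$ of $y^*$. That outcome is the profile of a box under $\nu'$. Hence $\Delta(\nu)\le\Delta(\nu')+O(1/M)$.

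The exceptional event adds at most $Ke^{-\Omega(M)}$ to the expectation. So on $J(\mathbf a')$ we have $\mathbf E\Delta(\nu)\le\mathbf E\Delta(\nu')+O(1/M)$. All entries of $\mathbf a'$ are at least $c_{j-1}$, so the induction hypothesis applies to $\nu'$. Together with Step 1, this proves the lemma. ∎

### 5.3 The Hard Instance

*Proof of Proposition 5.2.* Set $b=3k(m+1)\,s(2s+2)$, so that $K=D^{s(2s+2)}$. The numbers $b$ and $c_j$ do not depend on $d$, so we may set $d=c_s$. Take $a_g=d$ for all $g\in E_0$.

Let $q$ be the least power of two with $M^{md}D^{-2s}\ge n$. The left side is a fixed positive power of $q$, so it is $\Theta(n)$, and $q=n^{\Theta(1)}$.

**Rates.** Since $G$ is reduced, $a(e)=md$ for every edge, and so $M^{md}\le N_e\le DM^{md}$. Put $n'=n/(10m)$. Let $\theta_W=D^{-2}$ for the members of $\mathcal W$ that are not edges. For an edge $e$, define $\theta_e$ by
$$N_e\prod_{W\in\mathcal W,\ W\subseteq e}\theta_W=n'.$$
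This product has at most $s-1$ factors other than $\theta_e$, each equal to $D^{-2}$. Hence $D^{-2s-2}\le\theta_e\le D^{-2}$ for large $n$. The product of all rates is therefore at least $1/K$.

Draw a sample and write $\nu=\nu_{\mathcal W}$. Let $\eta_e=\prod_{W\subseteq e}\nu_W$, which is a function of $t_e$ with values in $\{0,N_e/n'\}$.

Say that $t\in J$ *survives* if $\nu(t)\ne0$. A surviving $t$ is *ambiguous* if, for some nonempty $U$ contained in an edge, a kept tuple of $\pi_{\overline U}J$ other than $t_{\overline U}$ extends $t_U$. Let $\Omega$ be the set of surviving tuples that are not ambiguous. Property (b) holds by construction.

**Four events.** For large $n$, the following events hold simultaneously with positive probability.

1. *$\Delta(\nu)=O(q^{-\beta})$.* By Lemma 5.5 and Markov's inequality, this has probability at least $9/10$ for a suitable constant.

2. *For every $e$, at most $n$ tuples over $e$ have $\eta_e\ne0$.* The expected number is $n'$, so this has probability at least $9/10$.

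3. *For every $e$, $\mathbb E\,\big|\mathbb E[\nu\mid t_e]-\eta_e\big|\le1/M$.* Write $\mathbb E[\nu\mid t_e]=\eta_e\xi_e$, where $\xi_e=\mathbb E[\prod_{W\not\subseteq e}\nu_W\mid t_e]$. For a fixed $t_e$, the factors $\eta_e$ and $\xi_e$ are independent over the sample, and both have mean $1$. The flag $F^e$ is independent of $t_e$, so (3) with $g=e$ bounds the variance of $\xi_e$ by $sKM^{-d}\le sM^{-3}$. Thus the quantity in question has expectation $O(M^{-3/2})$, and the event has probability $1-o(1)$.

4. *$\mathbb E[\nu1_\Omega]\ge1/2$.* By (3) with $g=\emptyset$, the variable $\mathbb E\nu$ has mean $1$ and variance $o(1)$. The sets $U$ and $\overline U$ lie in the same members of $E_0$, so $a(U)=a(\overline U)$. By (2), each tuple of $\pi_UJ$ has $N_{\overline U}/N_U\le D$ extensions in $\pi_{\overline U}J$. Each is kept with probability at most $D^{-2}$. So, given that $t$ survives, it is ambiguous with probability at most $2^k/D$. By the inequalities of Chebyshev and Markov, the event has probability $1-o(1)$.

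Fix a sample for which all four hold. Event 2 gives (a), and event 4 shows that $\Omega\ne\emptyset$.

For (c), let $y$ be the profile under $\nu$ of a box with $|A_e|\le\ell$. Event 3 gives
$$y_e\le\mathbb E[\eta_e1_{A_e}]+\frac1M\le\frac{\ell}{n'}+\frac1M.$$
The function $\nu$ is constant on $\Omega$. By events 4 and 1, the fraction of $\Omega$ in the box is at most
$$2y_0\le2\Big(\frac{10m\ell}{n}+\frac1M\Big)^\tau+O(q^{-\beta}).$$
Since $q=n^{\Theta(1)}$, this is at most $C(\ell/n)^\tau+n^{-\gamma}$ for suitable $C,\gamma>0$. ∎

### 5.4 From the Instance to the Load

*Proof of Theorem 5.1.* We return to the query $\mathcal H=(V,E)$. Choose a closed set $Z$ with $\tau^*(\mathcal H_Z)=\kappa$, and apply Proposition 5.2 to $G=\mathcal H_Z$. Extend every tuple of $\Omega$ by the value $0$ on $Z$, and let $R_e=\pi_e\Omega$ for $e\in E$. Every tuple of $\Omega$ is an output tuple. Each $e\setminus Z$ lies in an edge of $G$, so $|R_e|\le n$.

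We check that $\Omega$, and hence the instance, satisfies $\Sigma$. Consider $X\to y$ with $y\notin Z$. Since $Z$ is closed, $U=X\setminus Z$ is nonempty, and it lies in an edge of $G$. For every edge $g\supseteq U$ of $G$, the set $g\cup Z$ is closed and contains $X$, so $y\in g$. Thus $y\in\overline U$, and (b) applies.

Every edge $g$ of $G$ equals $(e\cup Z)^+\setminus Z$ for some $e\in E$. On $\Omega$, the input tuple $t_e$ therefore determines $t_g$. By (c), any set of $\ell$ input tuples contains all the projections of at most a fraction
$$C(\ell/n)^\kappa+n^{-\gamma}\tag{6}$$
of the tuples in $\Omega$. Choose $c\ge2$ so that $n\ge p^c$ makes $n$ sufficiently large and $pn^{-\gamma}\le1/4$.

**(1)** Some machine reports at least a $1/p$ fraction of $\Omega$. By (6), it has seen $\Omega(n/p^{1/\kappa})$ input tuples.

**(2)** Form a random subinstance $I$ by deleting each input tuple independently with probability $\delta=1/(20|E|)$. It still satisfies $\Sigma$. Fix the random bits of the algorithm so that, with probability at least $2/3$ over $I$, it is correct and all views have at most $\ell$ bits. By Markov's inequality, with probability at least $9/10$, at least half of $\Omega$ is in the output of $I$.

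For a machine $i$ and a possible view $\omega$ of at most $\ell$ bits, consider the tuples of $\Omega$ that $i$ reports on $\omega$. Let $B_{i,\omega}$ be the set of input tuples that are projections of them. These sets do not depend on $I$, and there are at most $p\,2^{\ell+1}$ of them. Put $\ell'=(\ell+\ln(20p))/\delta$. The probability that $I$ contains some $B_{i,\omega}$ with more than $\ell'$ elements is at most $p\,2^{\ell+1}e^{-\delta\ell'}\le1/10$.

So there is an $I$ on which the algorithm is correct with short views, at least half of $\Omega$ is reported, and no large set $B_{i,\omega}$ is contained in $I$. Correctness forces $B_{i,\omega}\subseteq I$ for the actual view $\omega$ of each machine $i$. Hence (6) gives
$$\tfrac12\le p\,\big(C(\ell'/n)^\kappa+n^{-\gamma}\big),$$
and $\ell'=\Omega(n/p^{1/\kappa})$. Since $n/p^{1/\kappa}\ge\sqrt n$, the term $\ln(20p)$ is negligible, and $\ell=\Omega(n/p^{1/\kappa})$. ∎

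### 5.5 Another Example

The constant $c$ has to depend on the query. For $r\ge3$, start from the Loomis–Whitney join, in which $R_i$ has schema $\{x_1,\dots,x_r\}\setminus\{x_i\}$. Add an attribute $y_1$ to $R_1$ and an attribute $y_2$ to $R_2$, each determined by the other attributes of its relation. Add also a relation $T(y_1,y_2)$. The schemas are closed and incomparable, and those of $T$ and $R_3$ are disjoint. Hence $\kappa\ge2$.

The Loomis–Whitney join alone has measure $r/(r-1)$ [11] and at most $n^{r/(r-1)}$ answers. We can compute it by Theorem 4.2, spread its answers evenly, look up $y_1$ and $y_2$, and semijoin with $T$. For $n=p^c$ with $c\ge2$, the load is
$$\tilde O\big(n/p^{1-1/r}+n^{r/(r-1)}/p\big)=\tilde O\big(n/p^{1-c/(r-1)}\big).$$
If $r>2c+1$, this is polynomially smaller than $n/p^{1/\kappa}$.

## 6 Conclusion

When $n$ is at least a sufficiently large polynomial in $p$, the optimal constant-round load of a natural join under functional dependencies is $n/p^{1/\kappa(\mathcal H,\Sigma)}$, up to polylogarithmic factors. Computing this exponent requires only closures and fractional vertex covers. It remains open to determine the load when $n$ is a small polynomial in $p$, where Section 5.5 shows that the answer changes, and to treat degree constraints whose bounds grow polynomially with $p$.

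## A Missing Proofs

### A.1 Section 2

*Proof of Lemma 2.1.* Let $X$ be the number of tuples in the cell. Expand $\mathbb EX^j$ as a sum over sequences $t^1,\dots,t^j$ of tuples of $T$.

Fix $t^1,\dots,t^{i-1}$, and classify $t^i$ by the set $U$ of variables on which it repeats an earlier value of that variable. There are at most $(j-1)^{|U|}N/\mu^{v(U)}$ tuples with a given $U$. Conditioned on the earlier tuples being in the cell, each of them is in the cell with probability at most $\mu^{-v(Y\setminus U)}$.

Summing over $U$ gives a factor of at most $j^{|Y|}N/\mu^{v(Y)}$ for each $i$. So $\mathbb EX^j\le(j^{|Y|}N/\mu^{v(Y)})^j$, and Markov's inequality finishes the proof. ∎

### A.2 Section 3

*Proof of Lemma 3.2.* **(1)** Without FDs every set is closed, and we substitute $S=V\setminus Z$.

**(2)** Every residual hypergraph has an edge, so $\kappa\ge1$. For each edge $g$ of $\mathcal H_Z$, choose $e\in E$ with $(e\cup Z)^+\setminus Z=g$ and, subject to this, with $e\setminus Z$ maximal. If $f\setminus Z\supseteq e\setminus Z$, then $f$ also yields $g$, because $g$ is maximal. So $e\setminus Z$ is an edge of $\mathsf{red}\{f\setminus Z:f\in E\}$. Different $g$ give different edges, and $e\setminus Z\subseteq g$. Every packing of $\mathcal H_Z$ therefore gives a packing of that hypergraph with the same weight.

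**(3)** If $e^+=V$ for some $e$, every residual hypergraph has a single edge, so $\kappa=1$. Otherwise, take a maximal closed set $Z$ such that $(e\cup Z)^+\ne V$ for all $e$. One exists because $\emptyset$ has this property.

Suppose that $\tau^*(\mathcal H_Z)=1$. A cover of weight $1$ is supported inside every edge, so some $x\notin Z$ lies in all edges of $\mathcal H_Z$. Put $Z'=(Z\cup\{x\})^+$. Each $(e\cup Z')^+$ lies in $g\cup Z$ for some edge $g$ of $\mathcal H_Z$, and $g\cup Z\ne V$. This contradicts the maximality of $Z$. Hence $\kappa>1$. ∎
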